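# The local linear conditional distribution estimator for functional data is universally pointwise consistent along one known index, but not along two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local linear estimator of the conditional distribution function of a real response, at a fixed level, given known projections (indices) of a functional random variable. The observations are independent and identically distributed, and the kernel is of a standard compactly supported type. With a single index, we prove that the estimator is consistent at almost every curve, for every law of the data, as soon as $h\to0$ and $nh\to\infty$. With two or more indices this fails for every bandwidth sequence tending to zero. For Lipschitz kernels, a vanishing ridge restores universal consistency for any number of indices and any polynomial degree, under a slightly stronger bandwidth condition. Under pointwise smoothness and undersmoothing, the ridge estimator also gives asymptotically exact confidence intervals at almost every curve, whatever the design.

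**Keywords:** conditional distribution function, local linear estimation, single functional index, universal consistency, maximal inequality, asymptotic normality.

**2010 Mathematics Subject Classification:** 62G08, 62G20, 42B25

## 1 Introduction

Nonparametric functional statistics describes the covariate by small ball probabilities, in order to avoid assuming a density (see Ferraty and Vieu [8]). Barrientos-Marin et al. [1] studied local linear fitting in this framework, and Demongeot et al. [5] applied it to the conditional distribution function. Benaissa and Chouaf [2] considered a known single index, and gave the quadratic error, the asymptotic normality and a confidence interval. They proposed the case of several indices as a further question.

These works replace the density by other conditions on the design. The small ball probabilities must behave regularly, and the design must be asymptotically balanced around the point of estimation. Such conditions exclude even the simplest fractal laws. It is therefore natural to ask whether local linear fitting needs any condition on the design.

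For the kernel estimator it does not. Devroye [6] and Greblicki et al. [10] proved consistency at almost every point, for every law, in finite dimension. For local linear fitting, the distribution-free results known to us concern integrated errors. Stone [18] introduced local linear weights and trimmed them to obtain universal consistency. The unmodified estimator is not universally consistent in mean integrated squared error (Györfi et al. [11, Chapter 5]), and Kohler [13] recovered this property by constraining the coefficients. Pointwise results use a structured design. See Fan [7] for a positive density, Gaïffas [9] for a degenerate one, and Bertin and Klutchnikoff [3] for density estimation on irregular domains. Ridge corrections were studied under regular designs by Seifert and Gasser [17] and Hall and Marron [12].

In this paper we answer the pointwise question for the local linear estimator with known indices. It is universally consistent at almost every curve if and only if there is one index. We then show that a vanishing ridge, with a Lipschitz kernel, removes this restriction.

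The main tools are two Lebesgue differentiation theorems for least squares fits under an arbitrary measure. The first starts from a dyadic maximal inequality which follows from the matrix Carleson embedding theorem of Culiuc and Treil [4] (see Petermichl et al. [15]). The dyadic projections involved are those of the weighted Alpert wavelets of Rahm et al. [16]. The second uses a sign property of straight lines in dimension one.

Section 2 defines the estimators. Section 3 contains the assumptions and the results, and Section 4 the proofs.

## 2 The model

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with values in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. Fix orthonormal indices $\theta=(\theta_1,\dots,\theta_D)$. Let $U=(\langle\theta_l,X\rangle)_{l\le D}$, and let $\mu$ be its law. For a curve $x$ we write $u=(\langle\theta_l,x\rangle)_{l\le D}$. Thus "almost every curve" means $\mu$-almost every $u$.

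Fix $y\in\mathbb R$ and put $Z=\mathbf 1\{Y\le y\}$. The target is
$$f(u)=F(\theta,y,x)=\mathbb P(Y\le y\mid U=u).$$
Under the index model it equals $\mathbb P(Y\le y\mid X=x)$.

Let $K$ be a kernel, $h=h_n>0$ a deterministic bandwidth, and $k(t)=K((t-u)/h)$. The **local linear estimator** $\widehat F$ is the value at $u$ of an affine function $P$ minimizing $\sum_ik(U_i)(Z_i-P(U_i))^2$. For $D=1$, with $\mathbb E_n$ the sample average and $0/0=0$,
$$\widehat F=\bar Z+(u-\bar U)\frac{C_n}{V_n},\qquad V_n=\mathbb E_n\,k(U)(U-\bar U)^2,\qquad C_n=\mathbb E_n\,k(U)(U-\bar U)Z. \tag{1}$$
Here $\bar U$ and $\bar Z$ are the $k$-weighted sample means. This is the estimator of [2], with the indicator $Z$ in place of its smoothed version.

For an integer $p\ge0$ and a real $b>0$, let $\widetilde P$ minimize
$$\mathbb E_n\,k(U)(Z-P(U))^2+h^b\int_{\mathbb R^D}k(t)P(t)^2\,dt \tag{2}$$
over polynomials of degree at most $p$. Then $\widetilde P(u)=\sum_iw_iZ_i$, with weights that do not depend on the responses. The **ridge estimator** is $\widetilde F=\sum_iw_iZ_i/\sum_iw_i$.

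## 3 Assumptions and main results

The letters $C,c$ denote positive constants. The constants $C_u,c_u$ may also depend on $u$ and on the law. Let $B(u,r)$ be the closed ball and $\phi_u(h)=\mu(B(u,h))$. For $D=1$ we also use the one-sided quantity
$$\phi_u^*(h)=\min\Big\{\int_{t\le u}k\,d\mu,\ \int_{t\ge u}k\,d\mu\Big\}.$$

**(H1)** The kernel $K:\mathbb R^D\to[0,1]$ vanishes outside $B(0,1)$, satisfies $K(0)>0$, and is either

- **(i)** Lipschitz on $\mathbb R^D$, or
- **(ii)** Lipschitz and bounded away from zero on $B(0,1)$.

**(H2)** The bandwidth satisfies $h\to0$ and $nh^{D+b}/(\log n)^5\to\infty$.

**(H3)** At the point $u$ we have $0<f(u)<1$. There are $s>0$ and a polynomial $T$ of degree at most $p$ with $T(u)=f(u)$ and $f(t)=T(t)+O(|t-u|^s)$. Moreover,
$$n\phi_u(h)h^{2s}\to0,\qquad nh^{D+b+2}(\log n)^2\to0.$$

**Comments on assumptions.** Case (i) of (H1) covers the Epanechnikov, triangular and tricube kernels. Case (ii) covers the uniform kernel and the kernels with $K(1)>0$ that are customary for functional data. Assumption (H2) concerns only the ridge estimator, and (H3) only its normality. For $D=p=1$ and $s=2$, the choice $h=n^{-1/3}$, $b=1$ meets the bandwidth conditions of (H2) and (H3) for every $\mu$.

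We make no balance assumption. For the usual choice $\beta_\theta(X,x)=\langle\theta,X-x\rangle$, condition (H3)(iii) of [2] requires the mean of $U-u$ over the window to be $o(h)$. The Cantor law violates this at every point of its support, along $h=3^{-j}$.

### 3.1 Universal consistency with a single index

**Theorem 1** *Let $D=1$ and assume (H1). For every law of $(X,Y)$ and every $y$, the following holds at $\mu$-almost every $u$. We have $\liminf_{h\to0}\phi_u^*(h)/h>0$. For each $\varepsilon\in(0,1)$ there is $h_0>0$ such that, for all $n$ and all $h\le h_0$,*
$$\mathbb P\big(|\widehat F-F(\theta,y,x)|>\varepsilon\big)\le C\exp\{-c\,\varepsilon^2n\phi_u^*(h)\},$$
*with absolute constants $C,c$. Consequently, if $h\to0$, then $\widehat F\to F(\theta,y,x)$ in probability when $nh\to\infty$, and almost completely when $nh/\log n\to\infty$.*

The condition $nh\to\infty$ is already necessary for a uniformly distributed index.

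The proof rests on four lemmas. In the first two, $\nu$ is any finite Borel measure on $\mathbb R^d$, and $\mathcal P$ is an $m$-dimensional space of polynomials containing the constants. For $g\in L^2(\nu)$, let $P_kg$ denote a minimizer of $\int k(g-P)^2d\nu$ over $\mathcal P$. Given a dyadic grid, let $\Pi_j$ be the orthogonal projection of $L^2(\nu)$ onto the functions that agree with an element of $\mathcal P$ on each cube of side $2^{-j}$.

**Lemma 1** ([4, 15]) *We have $\|\sup_{j\ge0}|\Pi_jg|\|_{L^2(\nu)}\le C_m\|g\|_{L^2(\nu)}$, and $\Pi_jg\to g$ $\nu$-almost everywhere.*

**Lemma 2** *Fix $L\ge1$. Let $\mathcal K(u,r)$ be the set of $(L/r)$-Lipschitz functions $k:\mathbb R^d\to[0,1]$ that vanish outside $B(u,r)$ and satisfy $k(u)\ge1/L$. For $\nu$-almost every $u$:*

1. *$\sup_{k\in\mathcal K(u,r)}|P_kg(u)-g(u)|\to0$ as $r\to0$;*
2. *for all small $r$, all $k\in\mathcal K(u,r)$ and all $P\in\mathcal P$,*
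$$P(u)^2\,\nu(B(u,r))\le C_u\log^2(1/r)\int kP^2d\nu.$$

In the next two lemmas, $d=1$, $\nu=\mu$, and $\mathcal P$ consists of the affine functions.

**Lemma 3** *Fix $L\ge1$. Let $\mathcal J(u,r)$ be the set of functions $k$ that vanish outside a compact interval $I\ni u$ with $0<|I|\le2r$, and that are $(L/|I|)$-Lipschitz on $I$ with values in $[1/L,1]$. For $g\in L^2(\mu)$ and $\mu$-almost every $u$,*
$$\sup_{k\in\mathcal J(u,r)}|P_kg(u)-g(u)|\to0\quad\text{as }r\to0.$$

Under (H1)(i) and for $R>0$, put $\chi_R(t)=\min\{1,(2-|t-u|/R)_+\}$. Under (H1)(ii), or for $R=0$, put $\chi_R=\mathbf 1_{B(u,R)}$.

**Lemma 4** *Assume (H1) and $\phi^*=\phi^*_u(h)>0$. There are absolute constants $C,c,\eta_0$ with the following property. For each $\eta\in(0,\eta_0]$ there is a deterministic $R\in[0,h]$ such that, with $k'=k\chi_R$ and with probability at least $1-Ce^{-c\eta n\phi^*}$,*
$$|\widehat F-f(u)|\le C\Big\{\sqrt\eta+|P_{k'}f(u)-f(u)|+\Big(\frac{\int k'(f-f(u))^2d\mu}{\int k'd\mu}\Big)^{1/2}\Big\}.$$

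**Comments.** The arguments of [6, 18] dominate the weights by positive ones, which is impossible here. Take $U=\sum_{j\ge2}\ell_j\xi_j$, with $\ell_j$ decreasing very fast. Let the $\xi_j$ be independent, equal to $\sqrt j$ with probability $1/j$ and to a fair sign otherwise. Almost every point has infinitely many large digits. At the corresponding scales, the population local linear weights have total variation of order $\sqrt j$. Lemmas 2 and 3 must therefore use cancellation. The same obstacle underlies the counterexample of Nazarov et al. [14].

Lemma 4 is needed because $V_n$ need not be close to its population value, even when the window contains many observations.

### 3.2 Several indices

**Theorem 2** *Let $D\ge2$, assume (H1), and fix $y$ and any sequence $h_n\to0$. There is a law of $(X,Y)$ satisfying the index model, with $f$ continuous on the compact support of $\mu$ and $1/4\le f\le3/4$, with the following property. For $\mu$-almost every $u$ there is a deterministic subsequence along which $\widehat F\to-\infty$ almost surely.*

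Truncating $\widehat F$ to $[0,1]$ therefore does not restore consistency. Under (H1)(i) the population fits do converge, by Lemma 2, so the failure comes from sampling. A vanishing ridge removes it.

**Theorem 3** *Let $D\ge1$, $p\ge0$ and $b>0$, and assume (H1)(i) and (H2). For every law of $(X,Y)$ and every $y$, we have $\widetilde F\to F(\theta,y,x)$ almost completely at $\mu$-almost every $u$.*

### 3.3 Asymptotic normality

Put $\|w\|=(\sum_iw_i^2)^{1/2}$ and $\sigma_n=\|w\|/\sum_iw_i$.

**Theorem 4** *Assume (H1)(i) and (H2), and let $\mu$ be arbitrary. Outside a $\mu$-null set, at every $u$ where (H3) holds,*
$$\frac{\widetilde F-F(\theta,y,x)}{\sigma_n\sqrt{F(\theta,y,x)(1-F(\theta,y,x))}}\xrightarrow{D}\mathcal N(0,1).$$

This follows from properties of the weights that hold for every design.

**Lemma 5** *Assume (H1)(i) and (H2). At $\mu$-almost every $u$, in probability,*
$$\sum_iw_i\to1,\qquad\|w\|\to0,\qquad\max_i|w_i|/\|w\|\to0.$$
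*Moreover, with probability tending to one, every polynomial $S$ of degree at most $p$ satisfies*
$$\Big|\sum_iw_iS(U_i)-S(u)\Big|\le C_u\,\|w\|\,(nh^{D+b})^{1/2}\log n\ \sup_{B(u,h)}|S|.$$

Since $\sigma_n\to0$, Slutsky's theorem gives the following confidence interval. Let $z_{1-\gamma/2}$ be the standard normal quantile.

**Corollary 1** *At the points covered by Theorem 4, and for $0<\gamma<1$, the interval*
$$\widetilde F\pm z_{1-\gamma/2}\,\sigma_n\sqrt{\{\widetilde F(1-\widetilde F)\}_+}$$
*contains $F(\theta,y,x)$ with probability tending to $1-\gamma$.*

### Discussion

The proofs use only $0\le Z\le1$. They therefore apply to regression with any bounded response on a covariate in $\mathbb R^D$, with the variance in Theorem 4 specific to indicators. In particular, the classical univariate local linear regression estimator is universally pointwise consistent for bounded responses, and the bivariate one is not.

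**Remark 1** *The order of the quadratic error in [2] also survives without design conditions. Let $D=1$, and let $f$ have a Lipschitz derivative near $u$. The slope in (1) is a weighted average of difference quotients, so the conditional bias is $O(h^2)$ whenever both sides of $u$ have positive empirical weight. The conditional variance is at most $\{1/\mathbb E_nk(U)+(u-\bar U)^2/V_n\}/n$. This is at most $4/(n\phi_u^*(h))$ when both one-sided weights exceed $\phi_u^*(h)/2$, and the opposite event has probability at most $2e^{-n\phi_u^*(h)/8}$. Hence $\widehat F$, truncated to $[0,1]$, has mean squared error $O(h^4+1/(nh))$ at almost every such $u$.*

**Remark 2** *The indices are known, and the exceptional set in Theorems 1 and 3 may depend on $y$. We do not treat smoothing in $y$ or unpenalized fits of degree at least two. Normality is proved only for the ridge estimator.*

## 4 Appendix

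**Proof of Lemma 1.** We recall the argument of Culiuc and Treil. Consider the levels $0\le j\le J$. It suffices to bound $\sum_Q\int_{E_Q}P_{Q,0}^2\,d\nu$, where the sets $E_Q\subset Q$ are disjoint and $P_{Q,0}$ is the least squares fit of $g$ on the cube $Q$.

Let $F_Q=\bigcup_{Q'\subset Q}E_{Q'}$. For $s\in[0,1]$, let $P_{Q,s}$ minimize
$$\int_Q(g-P)^2d\nu+s\int_{F_Q}P^2d\nu,$$
and call the minimum $\beta_s(Q)$. Splitting $Q$ into its children $Q'$ gives $\beta_s(Q)\ge\sum_{Q'}\beta_s(Q')+s\int_{E_Q}P_{Q,s}^2d\nu$. Hence
$$s\sum_Q\int_{E_Q}P_{Q,s}^2\,d\nu\le\|g\|^2.$$

Diagonalize the form $\int_{F_Q}P^2d\nu$ in an $L^2(Q,\nu)$-orthonormal basis of $\mathcal P$. Its eigenvalues $\lambda_a$ lie in $[0,1]$, and $P_{Q,s}(u)\prod_a(1+s\lambda_a)$ is a polynomial in $s$ of degree less than $m$. Lagrange interpolation gives $P_{Q,0}^2\le C_m\sum_{l=1}^mP_{Q,l/m}^2$, which proves the inequality.

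Convergence follows, since it is immediate on the union of the ranges of the $\Pi_j$, which is dense. $\square$

**Proof of Lemma 2.** We use the $3^d$ shifted dyadic grids of the one-third trick. Every ball $B(u,r)$ lies in a cube $Q$ of one of them, with side $2^{-j}\le Cr$. Work in that grid and put $\Delta_i=\Pi_{i+1}-\Pi_i$.

Let $k\in\mathcal K(u,r)$. On $Q$, the function $S=P_kg-\Pi_jg$ belongs to $\mathcal P$. For $i\ge j$, let $k_i$ equal the infimum of $k$ on each cube of level $i$. Then $k_iS$ is orthogonal to $\Delta_ig$. The normal equations give
$$\int kS^2d\nu=\int kS\,(g-\Pi_jg)\,d\nu=\sum_{i\ge j}\int(k-k_i)S\,\Delta_ig\,d\nu.$$
Since $0\le k-k_i\le\min(k,C2^{j-i})$, we have $(k-k_i)^2\le C2^{j-i}k$. By the Cauchy–Schwarz inequality,
$$\Big(\int kS^2d\nu\Big)^{1/2}\le s_Q:=C\sum_{i\ge j}2^{(j-i)/2}\|\mathbf 1_Q\Delta_ig\|_{L^2(\nu)}.$$
The $\Delta_ig$ are orthogonal, so $\sum_Qs_Q^2\le C\|g\|^2$, where the sum runs over all cubes of all levels $j\ge0$.

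There is a constant $j_0$ such that $k\ge1/(2L)$ on the cube $Q'\ni u$ of level $j+j_0$. Let $\Lambda_j(u)=\sum_ae_a(u)^2$, where $(e_a)$ is an $L^2(Q',\nu)$-orthonormal basis of $\mathcal P$. For almost every $u$ and all $P\in\mathcal P$,
$$P(u)^2\le2L\,\Lambda_j(u)\int kP^2d\nu,\qquad\text{and}\qquad\int_Q\Lambda_j\,d\nu\le m2^{dj_0}. \tag{3}$$
Write $Q_j(u)$ for the cube of level $j$ containing $u$. By (3), both series
$$\sum_j\Lambda_j(u)\,s_{Q_j(u)}^2\qquad\text{and}\qquad\sum_{j\ge1}j^{-2}\Lambda_j(u)\,\nu(Q_j(u))$$
are $\nu$-integrable. Their terms thus tend to zero almost everywhere, in each grid.

Since $S(u)^2\le2L\Lambda_j(u)s_Q^2$, the first series and Lemma 1 give assertion 1. The second series and (3) give assertion 2. $\square$

**Proof of Lemma 3.** Any finite family of intervals has a subfamily with the same union and overlap at most two. Hence the uncentred maximal operator $\mathcal M$ of $\mu$ is bounded on $L^2(\mu)$. The same fact shows, for $\delta>0$,
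$$\mu\{u\in[-N,N]:\ \mu(I)<\delta|I|\text{ for some compact interval }I\ni u,\ |I|\le1\}\le C(N+1)\delta. \tag{4}$$
In particular, for almost every $u$, all nondegenerate intervals containing $u$ have positive mass.

For an interval $I$, put $V(I)=\min_z\int_I(t-z)^2d\mu$. For a weight $k$ on $I$, let $z_k$ and $g_k$ be the weighted means of $t$ and $g$, and put $\psi_k(t)=k(t)(t-z_k)$. Then
$$P_kg(u)=g_k+(u-z_k)\frac{\int\psi_kg\,d\mu}{\int k(t-z_k)^2d\mu}.$$
Here $|g_k|\le L\,\mathcal Mg(u)$, and the denominator is at least $V(I)/L$. The last term is absent if $V(I)=0$.

If $g$ is Lipschitz, the slope is an average of difference quotients and the lemma is clear. By density, it suffices to prove an $L^2(\mu)$ maximal inequality for the last term. Enlarging $I$ slightly and approximating $k$ uniformly reduces the supremum to a countable family, with $2L$ in place of $L$. Monotone convergence reduces it to a finite family.

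So take finitely many weights $k_a$ on intervals $I_a$ with $V_a=V(I_a)>0$, and disjoint Borel sets $E_a\subset I_a$. Put $\sigma_a=\int_{E_a}(u-z_a)^2d\mu(u)$. We must show that $\sum_a\sigma_a(\int\psi_ag\,d\mu/V_a)^2\le C\|g\|^2$. By duality, and after separating signs, it is enough to prove
$$\Big\|\sum_a\sigma_ac_a\psi_a/V_a\Big\|^2_{L^2(\mu)}\le C\sum_a\sigma_ac_a^2\qquad\text{for all }c_a\ge0. \tag{5}$$
The constants below depend only on $L$.

*Step 1: a packing bound.* Let $J$ be an interval with $\mu$-mean $z$, and put $G(t)=(t-z)\mathbf 1_J(t)$. If $u\in I_a\subset J$, then $|u-z_a|\le|G(u)|+C\mathcal MG(u)$. Therefore
$$\sum_{a:\,I_a\subset J}\sigma_a\le CV(J). \tag{6}$$

*Step 2: intervals through a common point.* Fix $t\in\mathbb R$ and $v>0$. Consider the intervals $I_b\ni t$ with $V_b\le v$ that have at least half of their mass in $(-\infty,t]$. Let $I$ reach farthest to the left and $I'$ farthest to the right, with means $z$ and $z'$.

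Then $\mu(I\cap I')\ge\mu(I')/2$. Integrating $(z-z')^2\le2(\cdot-z)^2+2(\cdot-z')^2$ over $I\cap I'$ gives $\mu(I')(z-z')^2\le8v$. Hence $V(I\cup I')\le10v$. The intervals with half of their mass in $[t,\infty)$ are treated symmetrically. By (6),
$$\sum\{\sigma_a:\ I_a\subset I_b\text{ for some }b\text{ with }t\in I_b,\ V_b\le v\}\le Cv. \tag{7}$$

*Step 3: the sign property.* On $I_a$ the derivative of $\psi_a$ is at most a constant $C_1$. Its jumps at both ends of $I_a$ are downward. So $t\mapsto C_1t-\psi_a(t)$ is nondecreasing on $\mathbb R$. Every nondecreasing function $G$ satisfies
$$\int G\psi_b\,d\mu=\int(G(t)-G(z_b))(t-z_b)k_b(t)\,d\mu\ge0.$$
It follows that $\int\psi_a\psi_b\,d\mu\le C_1\int t\psi_b\,d\mu\le C_1V_b$. By symmetry, and because $c_a\ge0$, the left side of (5) is at most
$$C_1\sum_{a,b:\ I_a\cap I_b\ne\emptyset}\frac{\sigma_a\sigma_bc_ac_b}{\max(V_a,V_b)}. \tag{8}$$

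*Step 4: pairs that are not nested.* In such a pair, each interval contains an endpoint of the other. Use
$$2c_ac_b\le c_a^2(V_a/V_b)^{1/2}+c_b^2(V_b/V_a)^{1/2}.$$
For an endpoint $t$ of $I_a$, group the $I_b\ni t$ according to $2^{l-1}<V_b/V_a\le2^l$. By (7),
$$\sum_{b:\,t\in I_b}\frac{\sigma_b(V_a/V_b)^{1/2}}{\max(V_a,V_b)}\le C\sum_{l\in\mathbb Z}2^{-|l|/2}.$$
These pairs therefore contribute at most $C\sum_a\sigma_ac_a^2$ to (8).

*Step 5: nested pairs.* It remains to bound, on $\ell^2(\sigma)$, the operator
$$(\mathcal Ac)_a=V_a^{-1}\sum_{b:\,I_b\subset I_a}\sigma_bc_b.$$
It is bounded on $\ell^\infty$ by (6). We show that it is of weak type $(1,1)$.

Keep the inclusion-maximal intervals among those with $(\mathcal Ac)_a>\lambda$. Let $t_1$ be their smallest right endpoint, and let the first group consist of those containing $t_1$. Remove this group and repeat, obtaining $t_1<t_2<\cdots$. By maximality, every interval of group $i$ lies in $(t_{i-1},t_{i+1})$, with infinite values at the two ends of the sequence. It thus satisfies
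$$V_a\le v_i:=\lambda^{-1}\sum_{b:\,I_b\subset(t_{i-1},t_{i+1})}\sigma_bc_b.$$
By (7), $\sum_{a:(\mathcal Ac)_a>\lambda}\sigma_a\le C\sum_iv_i\le2C\lambda^{-1}\sum_b\sigma_bc_b$. The Marcinkiewicz interpolation theorem now gives (5). $\square$

**Proof of Lemma 4.** Translate so that $u=0$. Put $\tau=\eta\phi^*$ and
$$R=\inf\Big\{r\ge0:\int_{|t|>r}k\,d\mu\le\tau\Big\}.$$
Then $\int(k-k')d\mu\le\tau$. If $R>0$, we also have $\int_{|t|\ge R}k\,d\mu\ge\tau$.

Let $m'=\int k'd\mu$, so that $m'\ge\phi^*/2$. Let $z'$ and $f'$ be the $k'$-weighted means of $t$ and $f$, and put
$$V'=\int k'(t-z')^2d\mu,\qquad C'=\int k'(t-z')(f-f')\,d\mu.$$
On the support of $k'$ we have $|t-z'|\le4R$.

If $|G|\le M$ and $\mathbb EG^2\le v$, Bernstein's inequality gives $|\mathbb E_nG-\mathbb EG|\le(\sqrt{v\tau}+M\tau)/4$ with probability at least $1-2e^{-cn\tau}$. Thus, with the probability stated in the lemma, all of the following hold. The weights are evaluated at $U$.

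- **(a)** $\mathbb E_nk\mathbf 1\{U\le0\}\ge\phi^*/2$ and $\mathbb E_nk\mathbf 1\{U\ge0\}\ge\phi^*/2$. If $R>0$, also $\mathbb E_nk\mathbf 1\{|U|\ge R\}\ge\tau/2$.
- **(b)** $\mathbb E_n(k-k')\le2\tau$, $\ \mathbb E_nk'\ge m'/2$, and $|\mathbb E_nk'(Z-f')|\le C\sqrt{m'\tau}$.
- **(c)** $|\mathbb E_nk'(U-z')|+|\mathbb E_nk'(U-z')(Z-f')-C'|\le C(\sqrt{V'\tau}+R\tau)$.
- **(d)** $\mathbb E_nk'(U-z')^2\ge V'/2-CR^2\tau$.

By (b), $|\bar Z-f'|\le C\sqrt\eta$. By (a), $\bar U^2\phi^*\le2V_n$. Considering separately $|\bar U|\ge R/2$ and $|\bar U|<R/2$, we also obtain $R^2\tau\le8V_n$.

Expand the square in $V_n\ge\mathbb E_nk'(U-\bar U)^2$ around $z'$. This gives
$$V_n\ge\mathbb E_nk'(U-z')^2+\tfrac12(z'-\bar U)^2\,\mathbb E_nk'-\frac{2\{\mathbb E_nk'(U-z')\}^2}{\mathbb E_nk'}.$$
By (b) and (c), the subtracted term is at most $C\eta(V'+R^2\tau)$. With (d), and for $\eta_0$ small enough,
$$V'+m'(z'-\bar U)^2\le CV_n. \tag{9}$$

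Next write
$$C_n=\mathbb E_n(k-k')(U-\bar U)(Z-f')+\mathbb E_nk'(U-z')(Z-f')+(z'-\bar U)\,\mathbb E_nk'(Z-f').$$
The first term is at most $\sqrt{2\tau V_n}$ in absolute value. By (b), (c) and (9), we get $|C_n-C'|\le C\sqrt{\tau V_n}$.

If $V_n=0$, then $\widehat F=\bar Z$. Otherwise, (1), (9) and the Cauchy–Schwarz inequality give
$$|\widehat F-\bar Z|\le\frac{|\bar U||C_n-C'|+|z'C'|+|z'-\bar U||C'|}{V_n}\le C\Big\{\sqrt\eta+\frac{|z'C'|}{V'}+\Big(\frac1{m'}\int k'(f-f')^2d\mu\Big)^{1/2}\Big\}.$$
Finally, $|z'C'|/V'=|P_{k'}f(0)-f'|$. Both $|f'-f(0)|$ and the last term above are bounded by the last term in the statement of the lemma. $\square$

**Proof of Theorem 1.** The kernel is bounded below near the origin, so (4) gives $\liminf_{h\to0}\phi^*_u(h)/h>0$ almost everywhere.

Apply Lemma 4 with $\eta$ a small constant multiple of $\varepsilon^2$. If $R=0$, its last two terms vanish. Otherwise $k'$ belongs to $\mathcal K(u,\min(h,2R))$ under (H1)(i), and to $\mathcal J(u,h)$ under (H1)(ii), with $L$ depending only on $K$.

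By Lemma 2 or Lemma 3, $|P_{k'}f(u)-f(u)|\to0$ as $h\to0$, uniformly in $R$, for almost every $u$. The same holds for the last term. Under (H1)(i), apply Lemma 2 to $f$ and $f^2$ with $\mathcal P$ the constants. Under (H1)(ii), apply the Lebesgue–Besicovitch differentiation theorem. $\square$

**Proof of Theorem 2.** We take $X=U^{(1)}\theta_1+U^{(2)}\theta_2$, so it suffices to construct $U$ in the plane.

*The law.* Divide the levels $j=1,2,\dots$ into consecutive blocks. Block $q\ge1$ consists of $A^{-4}$ ordinary levels followed by one sign level, where $A=A_q=2^{-q-2}$. Take independent digits $\xi_j\in\mathbb R^2$ as follows. At the sign level, $\xi_j=(0,s_q)$ with $s_q$ a fair sign. At an ordinary level,
$$\xi_j=\begin{cases}(A^{-2},0)&\text{with probability }A^4,\\ \pi_j^{-1/2}(1,1)&\text{with probability }\pi_j\le2^{-j}A^8,\\0&\text{otherwise.}\end{cases}$$
We call the second value a *rare digit*. For a decreasing sequence $(\ell_j)$, put
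$$U=\sum_j\big(\ell_j\xi_j^{(1)},\ \delta_{q(j)}\xi_j^{(2)}\big).$$
Here $q(j)$ is the block of $j$, and $\delta_q$ is the value of $\ell_j$ at the sign level of block $q$. Given the digits, let $Y=y$ with probability $\frac12+\sum_qA_qs_q$, and $Y=y+1$ otherwise.

*An ideal regression.* Fix an ordinary level $j$ in block $q$, and put $W=\xi_j+(0,s_q)$. Conditionally on $\xi_1,\dots,\xi_{j-1}$, and as $j\to\infty$,
$$\operatorname{Var}(W)=\begin{pmatrix}2&1\\1&2\end{pmatrix}+o(1),\qquad\operatorname{Cov}(W,Z)=(0,A).$$
The least squares plane of $Z$ on $W$ thus has slope $A\{(-1/3,2/3)+o(1)\}$. Its value at $(A^{-2},\pm1)$ is
$$-\frac{1+o(1)}{3A}. \tag{10}$$
The law of $(\xi_1,\dots,\xi_{j-1},W,Z)$ depends neither on the $\ell_i$ nor on the $\pi_i$ with $i>j$.

*The parameters.* Start from $n_0=\ell_0=1$ and $\eta_0=1/4$. At an ordinary level $j$, make the following choices in order.

1. Put $\pi_j=2^{-j}A^8/n_{j-1}$.
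2. Choose $\eta_j\le\eta_{j-1}$ with the following stability property. Suppose a sample of values of $(W,Z)$ has first and second moments within $\eta_j$ of the conditional ones above. Move each $W_i$, and the evaluation point, by at most $2\eta_j$, and use any weights in $[1-\eta_j,1+\eta_j]$. Then the fit is nonsingular and its value is within $1$ of (10). This is possible by continuity, as $W$ is bounded.
3. Choose $n_j>n_{j-1}$ with $h_{n_j}<\ell_{j-1}/2$. Require also that, with probability at least $1-2^{-j}$, the moment condition holds in each of the finitely many subsamples determined by the first $j-1$ digits. This is possible by the law of large numbers.
4. Choose $\ell_j$ so small that $\ell_j\max|\xi_j|\le\eta_{j-1}\ell_{j-1}/2$, and that $|K(t/h_{n_j})/K(0)-1|\le\eta_j$ for $|t|\le4\ell_j\max|\xi_j|$.

At a sign level, put $n_j=n_{j-1}$ and $\eta_j=\eta_{j-1}$, and perform step 4. These choices give
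$$\sum_{i>j}\ell_i\max|\xi_i|\le\eta_j\ell_j. \tag{11}$$
Two points whose digits first differ at level $j$ are therefore at distance at least $\ell_j/2$. So the digits are continuous functions of $U$ on its compact support. Hence $f=\frac12+\sum_qA_qs_q$ is continuous there, with values in $[1/4,3/4]$.

*Divergence.* By the Borel–Cantelli lemmas, almost every $u$ has finitely many rare digits, and infinitely many levels $j$ with $\xi_j=(A^{-2},0)$. Take such a level beyond its last rare digit, and let $n=n_j$.

The observations with positive kernel weight are exactly those sharing the first $j-1$ digits of $u$. Their weights, divided by $K(0)$, lie in $[1-\eta_j,1+\eta_j]$. With probability at least $1-2^{-j}$, no observation has a rare digit after level $j$.

Subtract the common first $j-1$ terms, and divide the two coordinates by $\ell_j$ and $\delta_q$. This affine change does not alter the fitted value. By (11), applied at level $j$ and at the sign level of its block, it maps each of these observations to within $2\eta_j$ of $W_i$. It maps $u$ to within $2\eta_j$ of $(A^{-2},\pm1)$.

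Thus $\widehat F$ is within $1$ of (10), with probability at least $1-2^{1-j}$. A last application of the Borel–Cantelli lemma proves the theorem. $\square$

**Proof of Theorem 3.** Let $P_0$ minimize (2) with $\mathbb E$ in place of $\mathbb E_n$.

*The population fit.* We represent the ridge as an additional part of the design. Fix $N$. On $\mathbb R^D\times\mathbb R$, with points $(t,v)$, put
$$\nu=\mu\otimes\delta_0+b(b+1)v^{b-1}\mathbf 1\{|t|\le N+1,\ 0<v\le1\}\,dt\,dv,$$
where $\delta_0$ is the unit mass at $0$. Let $g(t,v)=f(t)\mathbf 1\{v=0\}$, and let $\mathcal P$ consist of the polynomials of degree at most $p$ in $t$ alone.

The weight $k(t)(1-|v|/h)_+$ belongs to $\mathcal K((u,0),2h)$ for a fixed $L$, and
$$\int_0^h(1-v/h)\,b(b+1)v^{b-1}dv=h^b.$$
For $|u|\le N$ and $h\le1$, the corresponding least squares fit of $g$ is therefore $P_0$. By Lemma 2, $P_0(u)\to f(u)$ for $\mu$-almost every $u$.

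*The sampling error.* Put
$$\langle P,S\rangle_*=\int kPS\,d\mu+h^b\int kPS\,dt.$$
Let $\langle\cdot,\cdot\rangle_n$ be its empirical version, and let $(e_a)$ be an orthonormal basis for $\langle\cdot,\cdot\rangle_*$. By scaling and equivalence of norms on polynomials,
$$\sup_{B(u,h)}P^2\le M\|P\|_*^2,\qquad M=Ch^{-D-b}. \tag{12}$$
Put $\rho^2=\phi_u(h)+1/M$ and $\epsilon_n=(M\log n/n)^{1/2}$. By (H2), $\epsilon_n(\log n)^2\to0$, and $\log(1/h)\le\log n$ for large $n$.

Comparison with the zero polynomial and the normal equations give $\mathbb Ek(Z-P_0)^2\le\rho^2$ and $\|P_0\|_*\le\rho$. The variables $ke_a(Z-P_0)$ thus have second moment at most $M\rho^2$, and are bounded by $2M\rho$. The variables $ke_ae_{a'}$ and $k^2e_ae_{a'}$ are bounded by $M$ and have second moment at most $M$. By Bernstein's inequality, outside an event of probability $O(n^{-2})$,
$$|(\mathbb E_n-\mathbb E)ke_a(Z-P_0)|\le C\rho\epsilon_n,\qquad|(\mathbb E_n-\mathbb E)k^le_ae_{a'}|\le C\epsilon_n\quad(l=1,2). \tag{13}$$
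On this event the norms $\|\cdot\|_n$ and $\|\cdot\|_*$ are equivalent, with ratio tending to one. The normal equations read
$$\langle\widetilde P-P_0,e_a\rangle_n=(\mathbb E_n-\mathbb E)ke_a(Z-P_0).$$
So $\|\widetilde P-P_0\|_*\le C\rho\epsilon_n$.

Assertion 2 of Lemma 2, applied to $\mu$, and (12) give $\rho|P(u)|\le C_u\log n\,\|P\|_*$ for all $P$, at almost every $u$. Hence $|\widetilde P(u)-P_0(u)|\le C_u\epsilon_n\log n\to0$.

This proves that $\sum_iw_iZ_i\to f(u)$ almost completely. The same argument with $Z\equiv1$ gives $\sum_iw_i\to1$ almost completely. $\square$

**Proof of Lemma 5.** The first limit has just been proved. Work on the event (13). Let $\kappa$ be the polynomial such that $\langle\kappa,P\rangle_n=P(u)$ for all $P$, and put $\Lambda=\kappa(u)=\|\kappa\|_n^2$. Then $w_i=k(U_i)\kappa(U_i)/n$. By (12),
$$\Lambda\le CM,\qquad\|w\|^2\le\Lambda/n\to0,\qquad\max_iw_i^2\le CM\Lambda/n^2.$$

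For almost every $u$ we have $\phi_u(h)\ge c_uh^D$ for small $h$ (see [6]). Therefore $\Lambda\ge1/\|1\|_n^2\ge c_u/\phi_u(h)$. Apply assertion 2 of Lemma 2 to $\mu$, with the weight $k^2$:
$$\int k^2\kappa^2d\mu\ge\frac{c_u\Lambda^2\phi_u(h)}{(\log n)^2}\ge\frac{c_u\Lambda}{(\log n)^2}.$$
By (13), $|(\mathbb E_n-\mathbb E)k^2\kappa^2|\le C\epsilon_n\Lambda$, which is negligible in comparison. So
$$n\|w\|^2\ge c_u\Lambda/(\log n)^2. \tag{14}$$
It follows that $\max_iw_i^2/\|w\|^2\le C_uM(\log n)^2/n\to0$.

Finally, the identity $\langle\kappa,S\rangle_n=S(u)$ gives
$$\Big|\sum_iw_iS(U_i)-S(u)\Big|=h^b\Big|\int k\kappa S\,dt\Big|\le C(\Lambda h^{D+b})^{1/2}\sup_{B(u,h)}|S|.$$
The last assertion follows from (14). $\square$

**Proof of Theorem 4.** We have
$$\frac{\widetilde F-f(u)}{\sigma_n}=\frac{\sum_iw_i(Z_i-f(U_i))}{\|w\|}+\frac{\sum_iw_i(T(U_i)-f(u))}{\|w\|}+\frac{\sum_iw_i(f-T)(U_i)}{\|w\|}.$$

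Apply Lemma 5 to $S=T-f(u)$, which vanishes at $u$ and is $O(h)$ on the window. The second term is $O_P((nh^{D+b+2})^{1/2}\log n)$. The window contains $O_P(n\phi_u(h))$ observations, so by the Cauchy–Schwarz inequality the third term is $O_P(h^s(n\phi_u(h))^{1/2})$. Both tend to zero by (H3).

Given the covariates, the first term is a sum of independent centred variables. Its variance tends to $f(u)(1-f(u))$, because $f$ is continuous at $u$. Each summand is bounded by $\max_i|w_i|/\|w\|$, which tends to zero by Lemma 5. The Berry–Esseen inequality, applied conditionally, completes the proof. $\square$

## References

[1] J. Barrientos-Marin, F. Ferraty, P. Vieu. Locally modelled regression and functional data. *J. Nonparametr. Stat.* **22** (2010), 617–632.

[2] F. Benaissa, A. Chouaf. Asymptotic properties of a nonparametric conditional distribution function estimator in the local linear estimation for functional data via a functional single-index model. *Acta Univ. Sapientiae Math.* **16** (2024), 109–135.

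[3] K. Bertin, N. Klutchnikoff. A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359 (2026).

[4] A. Culiuc, S. Treil. The Carleson embedding theorem with matrix weights. *Int. Math. Res. Not.* (2019), 3301–3312.

[5] J. Demongeot, A. Laksaci, M. Rachdi, S. Rahmani. On the local linear modelization of the conditional distribution for functional data. *Sankhyā A* **76** (2014), 328–355.

[6] L. Devroye. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* **9** (1981), 1310–1319.

[7] J. Fan. Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* **21** (1993), 196–216.

[8] F. Ferraty, P. Vieu. *Nonparametric Functional Data Analysis.* Springer, New York (2006).

[9] S. Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14** (2005), 1–27.

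[10] W. Greblicki, A. Krzyżak, M. Pawlak. Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.* **12** (1984), 1570–1575.

[11] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York (2002).

[12] P. Hall, J. S. Marron. On the role of the shrinkage parameter in local linear smoothing. *Probab. Theory Related Fields* **108** (1997), 495–516.

[13] M. Kohler. Universal consistency of local polynomial kernel regression estimates. *Ann. Inst. Statist. Math.* **54** (2002), 879–899.

[14] F. Nazarov, S. Petermichl, K. A. Škreb, S. Treil. The matrix-weighted dyadic convex body maximal operator is not bounded. *Adv. Math.* **410** (2022), 108711.

[15] S. Petermichl, S. Pott, M. C. Reguera. A matrix weighted bilinear Carleson lemma and maximal function. *Anal. Math. Phys.* **9** (2019), 1163–1180.

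[16] R. Rahm, E. T. Sawyer, B. D. Wick. Weighted Alpert wavelets. *J. Fourier Anal. Appl.* **27** (2021), article 1.

[17] B. Seifert, T. Gasser. Finite-sample variance of local polynomials: analysis and solutions. *J. Amer. Statist. Assoc.* **91** (1996), 267–275.

[18] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.* **5** (1977), 595–645.
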